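# LEARNING HALFSPACES WITH NOISE THAT IS NEARLY ORTHOGONAL TO HALFSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brodag, Herbold and Waack [*RAIRO-Theor. Inf. Appl.* **48** (2014) 209–245] showed that, under a small margin condition, a statistical query learner tolerates instance-dependent noise that is orthogonal to its own queries. For halfspaces we replace this requirement by one that mentions only the concept class. Suppose that, within each class, the noise rate has covariance at most $\tau$ in absolute value with every halfspace and has mean at most $(1-\gamma)/2$. We find a halfspace of error $O(n\tau/\gamma)+\epsilon$ in time polynomial in the dimension $n$, the bit length of the inputs, $1/\gamma$ and $1/\epsilon$. The input distribution is arbitrary, no margin is assumed, and individual noise rates may be anywhere in $[0,1]$. The same method reaches error $O(n\tau)$ from unlabelled data and $\tau$-accurate error rates of halfspaces. Replacing $n$ by $n^{1-c}$ in that statement would prove an exponential lower bound for depth-two threshold circuits. Finally, we give an improper polynomial time learner of risk $\eta+\epsilon$ that needs the Massart bound $\eta$ only on average over intersections of two halfspaces of probability at least $\epsilon^2/(1000n)$.

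**Mathematics Subject Classification.** 68Q32, 68Q17, 90C25.

**Keywords and phrases.** PAC learning with classification noise, halfspaces, orthogonal noise, learning by distances, Massart noise, cutting plane methods.

## 1. Introduction and overview

In Valiant's PAC model [27], a learner has to approximate an unknown target concept $g^*$ from independent copies of a labelled observation $(X,Y)$, whatever the distribution of $X$ may be. Classification noise is described by the noise rate

$$\nu(X):=\mathbb P\left(Y\ne g^*(X)\mid X\right). \tag{1.1}$$

The data reveal the *risk* $\mathbf r(h):=\mathbb P(h(X)\neq Y)$ of a hypothesis. What we want to make small is its *error* $\mathbf{err}(h):=\mathbb P(h(X)\ne g^*(X))$.

Angluin and Laird [3] studied a constant rate $\eta<1/2$. In their model

$$\mathbf r(h)=\eta+(1-2\eta)\,\mathbf{err}(h), \tag{1.2}$$

so empirical risk minimization (ERM) succeeds, although it may be intractable. Kearns [22] obtained efficient learners for this model from statistical query (SQ) algorithms. Decatur [14] and Ralaivola *et al.* [26] treated rates that are constant on the blocks of a known partition.

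Brodag, Herbold and Waack [9] observed that the rate need not be constant anywhere. Under a Mammen–Tsybakov small margin condition, it suffices that $\nu$ be uncorrelated, given the target, with the queries of the algorithm being simulated. Their noise model therefore depends on the algorithm. It also requires $\nu\le1/2$ everywhere, and they close by proposing the study of larger rates.

The argument for ERM needs much less. It only uses that (1.2) holds approximately for the hypotheses in the class, which amounts to the noise being nearly orthogonal to the *concepts*. We ask whether this condition already permits efficient learning, and we show that it does for halfspaces.

The following is known about halfspaces under arbitrary input distributions.

- Constant noise is handled in polynomial time by Blum *et al.* [7] and Cohen [12]; see also [18]. The SQ versions of such algorithms average linear functions over regions computed during the run. The theorem of [9] would require orthogonality to all of these queries.
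- Under Massart noise, $\nu\le\eta<1/2$, risk $\eta+\epsilon$ is attained by Diakonikolas *et al.* [16] and, with a halfspace as output, by Chen *et al.* [11]. Small error is out of reach for efficient SQ algorithms [11] and, under a lattice assumption, for all efficient algorithms [17].
- For arbitrary labels, the best polynomial time approximation ratio we know of is $O(n/\log n)$, by the method of Kearns and Li [23]; see [13]. This guarantee is vacuous when a constant fraction of the labels is wrong.

Our first contribution is a proper polynomial time learner for noise that is $\tau$-orthogonal to halfspaces (Theorem 6.1). If both class averages of $\nu$ are at most $(1-\gamma)/2$, its error is $O(n\tau/\gamma)+\epsilon$. An adversary may thus flip 49% of the labels, deterministically, as long as no halfspace detects a bias in the flipped set. Up to a logarithm, the bound has the form known for arbitrary labels, with the *amount* of noise replaced by its *correlation with halfspaces*. We derive it from a theorem on fitting any known monotone step function of a linear form, which makes no assumption on the labels (Theorem 5.3).

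Our second contribution concerns learning by distances, a model of Ben-David *et al.* [5] in which the learner is told the approximate error of each concept it proposes. For a fixed distribution, Szörényi's work [28] shows that such proper queries suffice for SQ learnable classes, but gives no efficient way of choosing them. Given unlabelled data, we learn halfspaces in polynomial time to error $O(n\tau)$ from $\tau$-accurate answers (Theorem 7.1). A polynomial improvement of the factor $n$, even with arbitrary statistical queries, would imply that inner product needs depth-two threshold circuits of exponential size (Theorem 7.2).

Our third contribution is a one-sided version. The guarantee $\eta+\epsilon$ of [16] survives when the noise is bounded only on average over sufficiently likely intersections of two halfspaces (Theorem 8.1 and Corollary 8.2). Here the hypothesis is not a halfspace.

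Several of our tools are borrowed. Cutting planes driven by random sampling come from Bertsimas and Vempala [6]. Feldman *et al.* [19] use the inertia ellipsoid of the current body to minimize a fixed convex function with SQ tolerance $\Omega(\epsilon/n)$; this is the closest technique to ours. The matching loss is due to Auer *et al.* [4], and its use for Massart noise to [16]. Reweighting examples by inverse margins appears in [10, 11]. That such losses see the labels only through a mean vector is stressed by Patrini *et al.* [25]. The new step is to change the loss in every round, dividing each example by its spread over the current body. This normalization turns the label-dependent part of the loss into an average of halfspaces. It also makes the mean loss over the body control the error of the centroid.

### 1.1. Organization of the paper

Section 2 collects the results we quote. Section 3 defines the noise models, and Section 4 expresses normalized linear functions by halfspaces. The main algorithm is developed in Section 5. It is applied to orthogonal noise in Section 6 and to learning from error rates in Section 7. Section 8 treats the one-sided model.

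### 1.2. Terminology and notation

Let $n\ge2$ and $b\ge1$. Observations lie in

$$\mathfrak X=\mathfrak X_{n,b}:=\{x\in\mathbb Z^n \mid x_1=1,\ \|x\|_\infty\le2^b\},$$

and labels lie in $\{-1,1\}$. A *halfspace* is a function $h_w(x):=\operatorname{sgn}\langle w,x\rangle$, where $\operatorname{sgn}0:=1$. Since $x_1=1$, constants and affine thresholds are halfspaces. A *wedge* is a set $\{x\in\mathfrak X\mid\langle u,x\rangle\ge0,\ \langle v,x\rangle\ge0\}$.

For a positive definite matrix $M$, let $\|x\|_M:=(x^\top Mx)^{1/2}$. The mean over the learning sample is denoted by $\hat{\mathbb E}$. We always take $\epsilon,\delta\in(0,1)$. As is customary for the sampling algorithms we call, running time counts elementary operations on real numbers, including square roots and random draws.

## 2. Uniform convergence and convex bodies

The first lemma is the standard uniform convergence bound for classes of VC dimension $O(n)$ [15].

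**Lemma 2.1.** *Fix a halfspace $g^*$. A sample of length $O((n+\ln(1/\delta))/\xi^2)$ has the following property with probability at least $1-\delta$. For all halfspaces $h,h'$ and all wedges $Q$, the sample means of*

$$Yh(X),\qquad h(X)h'(X),\qquad \mathbb 1_{\{X\in Q\}},\qquad \mathbb 1_{\{X\in Q,\ Y\ne g^*(X)\}}$$

*are within $\xi$ of their expectations.*

Let $W$ be uniform on a convex body $K\subset\mathbb R^n$, with mean $\mu$ and covariance matrix $\Sigma$.

**Lemma 2.2** ([21, Thm. 4.1], [24, Lem. 5.5])**.**

(a) *Every $w\in K$ satisfies $\|w-\mu\|_{\Sigma^{-1}}\le n+1$.*

(b) *For $x\ne0$, the density of $\langle W,x\rangle$ is at most $1/\|x\|_\Sigma$.*

The next lemma summarizes what we need from the ellipsoid method [20] and from sampling and rounding of convex bodies [6, 24].

**Lemma 2.3.** *Let $K\subseteq[-R,R]^n$ be given by a separation oracle and contain a cube of side $r$. Each of the following takes time polynomial in $n$, $\ln(R/r)$ and $\ln(1/\delta)$.*

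(a) *Drawing a point whose law is within total variation distance $\delta$ of that of $W$.*

(b) *Computing, with probability at least $1-\delta$, a vector $z$ and a matrix $M$ with*

$$\|z-\mu\|_{\Sigma^{-1}}\le 1/64,\qquad \Sigma/2\preceq M\preceq2\Sigma. \tag{2.1}$$

*Moreover, let $F$ be convex, given by values and subgradients, and let it vary by at most $V$ on $K$. Then $\min_KF$ can be approximated within $\theta$ in time polynomial in $n$, $\ln(R/r)$ and $\ln(2+V/\theta)$.*

Our algorithms try several values of their parameters. A run with a wrong value might violate the premise of Lemma 2.3, so every run is stopped at the time bound that holds for the right value.

## 3. Noise models defined by halfspaces

### 3.1. Orthogonal noise

Let $g^*=h_{w^*}$ be the target. For $y=\pm1$, put $\nu_y:=\mathbb E(\nu(X)\mid g^*(X)=y)$, and $\nu_y:=0$ if the condition has probability zero.

**Definition 3.1.** A noise rate $\nu:\mathfrak X\to[0,1]$ is *$\tau$-orthogonal to halfspaces* given $g^*$ if, for every halfspace $h$ and both values of $y$,

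$$\left|\mathbb E\left((\nu(X)-\nu_y)\,h(X)\,\mathbb 1_{\{g^*(X)=y\}}\right)\right|\le\tau. \tag{3.1}$$

The expectation in (3.1) is the conditional covariance of [9, Def. 4.7], multiplied by $\mathbb P(g^*(X)=y)$.

The tolerance is essential. Halfspaces span all functions on $\mathfrak X$, so $\tau=0$ means class-conditional constant noise. A small positive $\tau$ already admits rates with values in $\{0,1\}$: on a large support, one may flip any set that meets every halfspace in about the expected proportion of each class. The Bayes classifier can then be far from all halfspaces.

**Lemma 3.2.** *Let $\nu$ be $\tau$-orthogonal to halfspaces, and put $f^*(x):=(1-2\nu_{g^*(x)})g^*(x)$. For every halfspace $h$,*

$$|\mathbb E((Y-f^*(X))h(X))|\le4\tau, \tag{3.2}$$

$$\left|\mathbf r(h)-\mathbf r(g^*)-\mathbb E\left((1-2\nu_{g^*(X)})\mathbb 1_{\{h(X)\ne g^*(X)\}}\right)\right|\le2\tau. \tag{3.3}$$

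*Proof.* Given $X$, the mean of $Y-f^*$ is $-2g^*(\nu-\nu_{g^*})$. Summing (3.1) over $y$ gives (3.2). The same formula gives $\mathbb E((Y-f^*)g^*)=0$. Hence

$$\mathbf r(h)-\mathbf r(g^*)=\tfrac12\mathbb E(Y(g^*-h))=\tfrac12\mathbb E(f^*(g^*-h))-\tfrac12\mathbb E((Y-f^*)h).$$

The first term on the right is the expectation in (3.3), and the second is at most $2\tau$ in absolute value. □

### 3.2. Links and discrepancy

We also allow the noise to grow toward the decision boundary.

**Definition 3.3.** A *link* is a right-continuous step function $\sigma$ on $\mathbb R$ with values $-1\le s_0\le\dots\le s_J\le1$ and integer breakpoints $t_1<\dots<t_J$, where $J\ge1$ and $|t_j|\le2^b$. We write $f_w(x):=\sigma(\langle w,x\rangle)$. The *discrepancy* of $w$ is

$$\Delta(w):=\max_{h\text{ halfspace}}\left|\mathbb E\left((Y-f_w(X))h(X)\right)\right|.$$

Its sample version is denoted by $\hat\Delta(w)$.

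Rational breakpoints reduce to integer ones by rescaling $w$. Since $\sigma$ is nondecreasing, we have pointwise

$$|f_z-f_w|=(f_z-f_w)\,h_{z-w}. \tag{3.4}$$

**Lemma 3.4.** *If the sample has the property in Lemma 2.1, then for all $z$ and $w$*

$$|\hat\Delta(w)-\Delta(w)|\le2\xi,\qquad \left|\hat{\mathbb E}|f_z-f_w|-\mathbb E|f_z-f_w|\right|\le2\xi.$$

*Proof.* We have

$$\sigma(t)=\frac{s_0+s_J}2+\sum_{j=1}^J\frac{s_j-s_{j-1}}2\operatorname{sgn}(t-t_j).$$

Thus $f_w$ is a linear combination of halfspaces whose absolute coefficients sum to $\max(|s_0|,|s_J|)\le1$. So the sample mean of $f_wh$ is within $\xi$ of its expectation for every halfspace $h$. Both claims follow, the second by (3.4). □

Put

$$H:=\left(2^b\sqrt{n+1}\right)^{n+1},\qquad K_0:=[-2H,2H]^n,\qquad B:=\left\lceil n\log_2(2^{b+1}nH^2)\right\rceil.$$

Note that $B=O(n^2(b+\ln n))$. The following routine estimate is proved in the appendix.

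**Lemma 3.5.** *For every link and every $w^*\in\mathbb R^n$ there is a cube $C\subseteq K_0$ with $\operatorname{vol}C\ge2^{-B}\operatorname{vol}K_0$ and the following property. For all $u\in C$ and $x\in\mathfrak X$, we have $f_u(x)=f_{w^*}(x)$, and $\langle u,x\rangle$ is not a breakpoint.*

### 3.3. Noise bounded on wedges

**Definition 3.6.** Let $\eta,\tau\in[0,1]$. The noise is *$(\eta,\tau)$-bounded on wedges* given $g^*$ if every wedge $Q$ satisfies

$$\mathbb P(X\in Q,\ Y\ne g^*(X))\le\eta\,\mathbb P(X\in Q)+\tau.$$

Massart noise is the case $\tau=0$. For $\tau>0$, the rate may equal 1 on a set of probability about $\eta$.

## 4. Expressing normalized linear functions by halfspaces

The first representation is a classical Gaussian identity, familiar from proofs of Grothendieck's inequality; see [2].

**Lemma 4.1.** *Let $M=AA^\top$ be positive definite with $A$ square, and let $G$ be a standard Gaussian vector. For $x\in\mathfrak X$,*

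$$\frac{A^\top x}{\|x\|_M}=\sqrt{\frac\pi2}\;\mathbb E\left(G\,h_{AG}(x)\right). \tag{4.1}$$

*Consequently, for all $u,v\in\mathbb R^n$,*

$$\left|\hat{\mathbb E}\left((Y-f_u(X))\frac{\langle v,X\rangle}{\|X\|_M}\right)\right|\le\|v\|_{M^{-1}}\,\hat\Delta(u). \tag{4.2}$$

*Proof.* The left side of (4.1) is a unit vector $e$, and $h_{AG}(x)=\operatorname{sgn}\langle G,e\rangle$. The component of $G$ orthogonal to $e$ is centered and independent of this sign. Since $\mathbb E|\langle G,e\rangle|=\sqrt{2/\pi}$, equation (4.1) follows.

Take the inner product of (4.1) with $A^{-1}v$, multiply by $Y-f_u(X)$, and average over the sample. The left side of (4.2) is then at most

$$\sqrt{\pi/2}\;\mathbb E|\langle A^{-1}v,G\rangle|\;\hat\Delta(u)=\|v\|_{M^{-1}}\hat\Delta(u).\qquad\square$$

A one-sided assumption calls for a representation with nonnegative coefficients.

**Lemma 4.2.** *Let $N(x):=\frac1k\sum_{j=1}^k|\langle w_j,x\rangle|$ and $R>0$, and suppose that $\langle u,x\rangle\ne0$ on $\mathfrak X$. There is a random pair of disjoint wedges $Q_+,Q_-$ such that, for every $x\in\mathfrak X$,*

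$$\mathbb P(x\in Q_+\cup Q_-)=\frac{|\langle u,x\rangle|}{|\langle u,x\rangle|+RN(x)}.$$

*Proof.* Let $V:=\frac Rk\sum_jZ_jw_j$ with independent standard Cauchy variables $Z_j$. Then $\langle V,x\rangle$ is distributed as $RN(x)Z_1$. Let $T>0$ be independent of $V$ with $\mathbb P(T\ge t)=1/(1+t^2)$ for $t\geq0$. The sets

$$Q_\pm:=\{x\in\mathfrak X \mid |\langle V,x\rangle|\le\pm T\langle u,x\rangle\}$$

are disjoint wedges. With $\rho:=RN(x)/|\langle u,x\rangle|$, the probability in question equals

$$\mathbb P(T\ge\rho|Z_1|)=\frac1\pi\int_{\mathbb R}\frac{\mathrm dt}{(1+t^2)(1+\rho^2t^2)}=\frac1{1+\rho}.\qquad\square$$

## 5. Fitting a link in the presence of small discrepancy

Fix a known link $\sigma$, an unknown vector $w^*$, and a cube $C$ as in Lemma 3.5. Put $\xi:=\epsilon/(6000n)$ and draw one sample according to Lemma 2.1, with failure probability $\delta/2$. The algorithm has a cutting part, which produces candidates, and a selection part, which chooses one of them.

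**Cutting part.** This part has a parameter $\theta>0$. Let $\Phi(t):=\int_0^t\sigma$. Starting from $K_0$, round $i=0,\dots,B$ consists of three steps.

1. Compute $z_i$ and $M_i$ satisfying (2.1) for the body $K_i$.
2. Form the convex function
$$F_i(w):=\hat{\mathbb E}\,\frac{\Phi(\langle w,X\rangle)-Y\langle w,X\rangle}{\|X\|_{M_i}}, \tag{5.1}$$
and compute a number $\bar F_i$ with $\min_{K_i}F_i\le\bar F_i\le\min_{K_i}F_i+\theta$.
3. Set $K_{i+1}:=\{w\in K_i\mid F_i(w)\le\bar F_i+\theta\}$.

At the end, compute $z_{B+1}$ as in step 1. The vectors $z_i$ are the candidates. Subgradients of the functions (5.1) provide separation oracles for the bodies. In the next two lemmas we assume that all calls to Lemma 2.3 succeed.

For the analysis, define

$$D(s,s'):=\int_{s'}^s(\sigma(t)-\sigma(s'))\,\mathrm dt,\qquad \Lambda_i(w,u):=\hat{\mathbb E}\,\frac{D(\langle w,X\rangle,\langle u,X\rangle)}{\|X\|_{M_i}}.$$

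Both are nonnegative because $\sigma$ is nondecreasing. We use only the following property of $F_i$, besides convexity:

$$|F_i(w)-F_i(u)-\Lambda_i(w,u)|\le\theta\qquad(w\in K_i,\ u\in C\cap K_i). \tag{5.2}$$

**Lemma 5.1.** *If $\theta\ge5n\hat\Delta(w^*)$, then (5.2) holds in every round.*

*Proof.* Since $D(s,s')=\Phi(s)-\Phi(s')-\sigma(s')(s-s')$,

$$F_i(w)-F_i(u)-\Lambda_i(w,u)=-\hat{\mathbb E}\left((Y-f_u(X))\frac{\langle w-u,X\rangle}{\|X\|_{M_i}}\right).$$

By Lemma 2.2(a) and (2.1), any $w,u\in K_i$ satisfy

$$\|w-u\|_{M_i^{-1}}\le2\sqrt2\,(n+1)\le5n. \tag{5.3}$$

For $u\in C$ we have $\hat\Delta(u)=\hat\Delta(w^*)$. Now apply (4.2). □

**Lemma 5.2.** *Suppose that (5.2) holds in every round. Then every $K_i$ contains $C$, and some candidate $z$ satisfies $\hat{\mathbb E}|f_z-f_{w^*}|\le90\,\theta$.*

*Proof.* Let $u\in C\subseteq K_i$. By (5.2) and $\Lambda_i\ge0$, we have $F_i(u)\le F_i(w)+\theta$ for all $w\in K_i$. Hence $F_i(u)\le\bar F_i+\theta$, that is, $u\in K_{i+1}$. The first claim follows by induction.

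In particular, $\operatorname{vol}K_{B+1}\ge2^{-B}\operatorname{vol}K_0$. So there is a round $i$ with

$$\operatorname{vol}K_{i+1}\ge\tfrac12\operatorname{vol}K_i. \tag{5.4}$$

We show that $z:=z_{i+1}$ is as required. Fix $u\in C$. For $w\in K_{i+1}$,

$$\Lambda_i(w,u)\le F_i(w)-F_i(u)+\theta\le(\bar F_i+\theta)-\min_{K_i}F_i+\theta\le3\theta. \tag{5.5}$$

Let $W$ be uniform on $K_{i+1}$, and let $\Sigma$ be the covariance matrix of $K_i$. Fix $x\in\mathfrak X$ and write

$$Z:=\langle W,x\rangle,\qquad t:=\langle z,x\rangle,\qquad t^*:=\langle u,x\rangle,\qquad v:=\|x\|_\Sigma.$$

By (5.4), the uniform density on $K_{i+1}$ is at most twice that on $K_i$. Therefore $Z$ has variance at most $2v^2$ and, by Lemma 2.2(b), density at most $2/v$. The density bound gives

$$\mathbb E|Z-t|\ge\int_0^{v/4}(1-4s/v)\,\mathrm ds=v/8.$$

The variance bound and (2.1) for $K_{i+1}$ give $|\mathbb EZ-t|\le\sqrt2\,v/64$. As $v\ge\|x\|_{M_i}/\sqrt2$, we obtain

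$$\min\{\mathbb E(Z-t)^+,\ \mathbb E(t-Z)^+\}\ge\frac12\left(\frac18-\frac{\sqrt2}{64}\right)v\ge\frac{\|x\|_{M_i}}{30}. \tag{5.6}$$

If $\sigma(t)>\sigma(t^*)$, then $t>t^*$, and monotonicity gives

$$D(Z,t^*)\ge(Z-t)^+\,(\sigma(t)-\sigma(t^*)).$$

If $\sigma(t)<\sigma(t^*)$, then likewise $D(Z,t^*)\ge(t-Z)^+(\sigma(t^*)-\sigma(t))$. By (5.6), in every case

$$\frac{\mathbb E\,D(Z,t^*)}{\|x\|_{M_i}}\ge\frac{|f_z(x)-f_{w^*}(x)|}{30}.$$

Averaging over the sample and using (5.5) completes the proof. □

**Selection part.** Run the cutting part with $\theta=5n\tau$ for each $\tau=2^j\xi$, where $0\le j\le\lceil\log_2(2/\xi)\rceil$, and pool the candidates. Following Yatracos' minimum distance method [15], output a candidate $\hat w$ that minimizes

$$S(z):=\max_{z',z''\text{ candidates}}\left|\hat{\mathbb E}\left((Y-f_z(X))\,h_{z'-z''}(X)\right)\right|.$$

Consider the least tried value with $\tau\ge\hat\Delta(w^*)$. It exists because $\hat\Delta\le2$, and Lemma 3.4 gives $\tau\le2\Delta(w^*)+4\xi$. As long as no call to Lemma 2.3 has failed in this run, the current body contains $C$, and $F_i$ varies by at most $10n$ on it by (5.3). So the run takes polynomial time, and its total failure probability can be kept below $\delta/2$.

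By Lemmas 5.1 and 5.2, some candidate $z$ has $e:=\hat{\mathbb E}|f_z-f_{w^*}|\le450n\tau$. Then $S(\hat w)\le S(z)\le\tau+e$. By (3.4),

$$\hat{\mathbb E}|f_{\hat w}-f_z|\le S(\hat w)+S(z)\le2\tau+2e.$$

Thus $\hat{\mathbb E}|f_{\hat w}-f_{w^*}|\le3e+2\tau\le1351n\tau$. By Lemma 3.4, the true expectation is at most $1351n(2\Delta(w^*)+4\xi)+2\xi$. We have proved the following theorem.

**Theorem 5.3.** *There is an algorithm that is given a link with $J$ breakpoints, uses $O(n^2(n+\ln(1/\delta))/\epsilon^2)$ examples, runs in time polynomial in $n$, $b$, $J$, $1/\epsilon$ and $\ln(1/\delta)$, and has the following guarantee. For every distribution of $(X,Y)$ on $\mathfrak X\times\{-1,1\}$ and every $w^*\in\mathbb R^n$, with probability at least $1-\delta$ its output $\hat w$ satisfies*

$$\mathbb E|f_{\hat w}(X)-f_{w^*}(X)|\le3000\,n\,\Delta(w^*)+\epsilon.$$

For $\sigma=\operatorname{sgn}$ we have $\Delta(w^*)\le2\,\mathbf r(h_{w^*})$. So the theorem includes an $O(n)$-approximation for arbitrary labels.

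## 6. Learning halfspaces in the orthogonal noise model

It remains to deal with the unknown class averages of the noise rate. As in [9, 22], we guess them and then minimize the empirical risk over the resulting hypotheses.

**Theorem 6.1.** *Let $X$ have any distribution on $\mathfrak X$, and let $g^*$ be any halfspace. Suppose that $\nu:\mathfrak X\to[0,1]$ is $\tau$-orthogonal to halfspaces given $g^*$, and that $\nu_1,\nu_{-1}\le(1-\gamma)/2$ with $\gamma>0$. There is an algorithm that is given $\gamma$, $\epsilon$ and $\delta$ and, with probability at least $1-\delta$, outputs a halfspace $\hat h$ with*

$$\mathbf{err}(\hat h)\le13000\,\frac{n\tau}\gamma+\epsilon.$$

*It uses $O(n^2(n+\ln(1/\delta))/(\gamma\epsilon)^2)$ examples and time polynomial in $n$, $b$, $1/\gamma$, $1/\epsilon$ and $\ln(1/\delta)$.*

*Proof.* Put $\epsilon':=\gamma\epsilon/3$ and $\zeta:=\epsilon'/(6000n)$. For every pair $a_1,a_{-1}\in\zeta\mathbb Z\cap[0,1/2]$, take the link with the single breakpoint $0$ and the values

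$$s_0=-(1-2a_{-1}),\qquad s_1=1-2a_1.$$

Apply Theorem 5.3 with accuracy $\epsilon'$ and failure probability $\delta/2$ to each of these links, using one common sample. Among the halfspaces $h_{\hat w}$ obtained, output one of least empirical risk on a fresh sample. By Lemma 2.1, with probability at least $1-\delta/2$ its risk is within $\epsilon'$ of the best one on the list.

Consider the pair with $\nu_y-\zeta<a_y\le\nu_y$ for both $y$. By (3.2), its link has $\Delta(w^*)\le4\tau+2\zeta$. The halfspace $h$ computed for this pair therefore satisfies

$$(s_1-s_0)\,\mathbf{err}(h)\le3000n(4\tau+2\zeta)+\epsilon'=12000n\tau+2\epsilon'.$$

For both $y$ we have $\gamma\le1-2\nu_y\le s_1-s_0$. Two applications of (3.3) give

$$\begin{aligned}\gamma\,\mathbf{err}(\hat h)&\le\mathbf r(\hat h)-\mathbf r(g^*)+2\tau\\&\le\mathbf r(h)-\mathbf r(g^*)+2\tau+\epsilon'\\&\le(s_1-s_0)\,\mathbf{err}(h)+4\tau+\epsilon'\\&\le12000n\tau+4\tau+\gamma\epsilon.\qquad\square\end{aligned}$$

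## 7. Learning from error rates

### 7.1. The algorithm

A *$\tau$-accurate distance oracle* takes a halfspace $h$ and returns a number within $\tau$ of $\mathbf{err}(h)$. Its answers may be chosen adversarially and adaptively.

**Theorem 7.1.** *Let $X$ have any distribution on $\mathfrak X$, and let $g^*$ be a halfspace. Given $\tau\in(0,1)$, unlabelled examples and a $\tau$-accurate distance oracle, one can find a halfspace of error at most $1400n\tau$ with probability at least $1-\delta$. The time is polynomial in $n$, $b$, $1/\tau$ and $\ln(1/\delta)$.*

*Proof.* Draw an unlabelled sample according to Lemma 2.1 with $\xi=\tau$, and regard $Y=g^*(X)$ as its hidden label. Since $\mathbb E(Yh)=1-2\,\mathbf{err}(h)$, the oracle yields $\rho(w):=\hat{\mathbb E}(Yh_w(X))$ within $3\tau$.

Run the cutting part with $\sigma=\operatorname{sgn}$ and $\theta=30n\tau$. The labels enter (5.1) only through the term $-\langle w,c\rangle$, where $c:=\hat{\mathbb E}(YX/\|X\|_{M_i})$. Write $M_i=AA^\top$. By (4.1),

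$$A^\top c=\sqrt{\pi/2}\;\mathbb E(G\,\rho(AG)).$$

Draw independent standard Gaussian vectors $G_1,\dots,G_k$ and query the halfspaces $h_{AG_j}$. This yields numbers $\rho(AG_j)+e_j$ with $|e_j|\le3\tau$. Replace $c$ by the vector $\tilde c$ defined by

$$A^\top\tilde c=\sqrt{\pi/2}\;\frac1k\sum_jG_j\,(\rho(AG_j)+e_j).$$

All coordinates of $G\rho(AG)$ and $GG^\top$ have subexponential tails. So for polynomial $k$ the following hold in every round, except with total probability $\delta/3$:

$$\Big\|\frac1k\sum_jG_j\rho(AG_j)-\mathbb E(G\rho(AG))\Big\|_2\le\frac\tau2,\qquad \frac1k\sum_jG_jG_j^\top\preceq2I.$$

By the Cauchy–Schwarz inequality, the second condition implies $\|\frac1k\sum_je_jG_j\|_2\le3\sqrt2\,\tau$, however the $e_j$ were chosen. Hence $\|A^\top(\tilde c-c)\|_2\le6\tau$.

With the exact vector $c$, the left side of (5.2) vanishes, because $Y=f_u(X)$ for $u\in C$. With $\tilde c$, it equals $|\langle w-u,\tilde c-c\rangle|$, which is at most $30n\tau$ by (5.3). So Lemma 5.2 applies, and some candidate disagrees with $g^*$ on at most a fraction $45\theta=1350n\tau$ of the sample. Its error is at most $1350n\tau+\tau$. Output the candidate for which the oracle reports the least error. This costs at most another $2\tau$. □

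### 7.2. The factor $n$ and threshold circuits

A statistical query of tolerance $\tau$ asks for $\mathbb E\,\chi(X,g^*(X))$ within $\tau$, where $\chi$ takes values in $[0,1]$. A distance query is a special case. By Theorem 7.1, a learner who knows the distribution of $X$ reaches error $1/4$ with polynomially many queries of tolerance $\Omega(1/n)$.

We now show that a polynomially larger tolerance would give a circuit lower bound that is not known. The proof combines the probabilistic sign rank construction of Alman and Williams [1] with the SQ lower bound for parities [8, 22].

**Theorem 7.2.** *Suppose that there are $c>0$ and a polynomial $p$ with the following property. For all large $n$ and every distribution on $\mathfrak X_{n,1}$, some learner reaches error $1/4$ on every halfspace with probability $2/3$, using at most $p(n)$ statistical queries of tolerance $n^{-1+c}$. The learner may know the distribution and use unbounded time.*

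*Then inner product modulo 2 on $2d$ bits requires depth-two threshold circuits with $2^{\Omega(d)}$ gates, with no restriction on the weights.*

*Proof.* We may assume that $c\le1/2$ and that $d$ is large. Let a circuit with $s$ bottom gates compute $\pi_a(x):=(-1)^{\langle a,x\rangle}$ for $a,x\in\{0,1\}^d$.

Each bottom gate tests whether $U(x)\ge V(a)$ for some real functions $U$ and $V$. Replacing their values by ranks, we may take them to be integers of $d+1$ bits. The indicator of $U(x)<V(a)$ is a sum of $d+1$ equality tests. The $j$th test compares the first $j$ bits of $U(x)$ with the first $j-1$ bits of $V(a)$ followed by 0, if the $j$th bit of $V(a)$ is 1, and with a dummy symbol otherwise. So, with $S:=s(d+1)$,

$$\pi_a(x)=\operatorname{sgn}\Big(\lambda_0+\sum_{j=1}^S\lambda_j\mathbb 1_{\{\alpha_j(x)=\beta_j(a)\}}\Big).$$

Put $q:=\lceil(8S^2)^{1/c}\rceil$, $n:=Sq+1$ and $\tau:=n^{-1+c}$. Then $\tau\ge q^c/(2Sq)\ge4S/q$, and $\tau\le1/4$ for large $d$.

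Apply a random function with $q$ values to both sides of each equality test. For each pair $(a,x)$, this changes the output with probability at most $S/q$. Fix functions that change at most this fraction of all pairs.

Let $\phi(x)\in\mathfrak X_{n,1}$ consist of a leading 1 and the $S$ indicator vectors of the hashed values of $\alpha_j(x)$. For each $a$, the modified formula is a halfspace $g_a$ evaluated at $\phi(x)$. Let $x$ be uniform and $X:=\phi(x)$. By Markov's inequality, at least $2^{d-1}$ vectors $a$ are *good*, meaning

$$\mathbb P(g_a(X)\ne\pi_a(x))\le2S/q\le\tau/2.$$

Write each query as $\chi(X,y)=\chi_0(X)+y\chi_1(X)$, where $|\chi_1|\le1/2$. Let the oracle answer $\mathbb E\chi_0(X)$ whenever this is admissible, and truthfully otherwise. For good $a$, this answer is admissible unless $|\mathbb E(\chi_1(X)\pi_a(x))|>\tau/2$. By Parseval's identity, each query excludes at most $\tau^{-2}$ vectors $a$ in this way.

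Fix the learner's random choices, and consider the run of at most $p(n)$ queries in which every answer is $\mathbb E\chi_0(X)$. It is the actual run for all but $p(n)\tau^{-2}$ good vectors. If its output has error at most $1/4$ for a good $a$, then the output has correlation at least $1/4$ with $\pi_a$. By Parseval's identity again, this happens for at most 16 vectors. Averaging over the random choices gives

$$\tfrac23\,2^{d-1}\le p(n)\,n^2+16.$$

Since $n=(sd)^{O(1/c)}$, it follows that $s=2^{\Omega(d)}$. □

## 8. Learning with noise bounded on wedges

Definition 3.6 includes Massart noise, so by [11, 17] we should aim at small risk rather than small error.

**Theorem 8.1.** *There is an algorithm running in time polynomial in $n$, $b$, $1/\epsilon$ and $\ln(1/\delta)$ with the following guarantee. Let $X$ have any distribution on $\mathfrak X$, and let the noise be $(\eta,\tau)$-bounded on wedges given some halfspace $g^*$. With probability at least $1-\delta$, the output $\hat h$ satisfies*

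$$\mathbf r(\hat h)\le\left(\sqrt\eta+4\sqrt{n\tau}\right)^2+\epsilon.$$

*The algorithm need not know $\eta$ or $\tau$. Its output can be evaluated in polynomial time but need not be a halfspace.*

*Proof.* Put $\xi:=\epsilon/10$, $\beta:=\xi/(8n)$ and $\hat\tau:=\tau+\xi^2/(16n)$. Let $C$ be the cube of Lemma 3.5 for the link $\operatorname{sgn}$. By Lemma 2.1, we may assume that the empirical distribution of a sample of polynomial length is $(\eta,\hat\tau)$-bounded on wedges.

**Cutting part.** For each pair $\lambda,\theta\in\xi\mathbb Z\cap[0,1/2]$, start from $K_0$ and perform $\lceil B/\beta\rceil$ rounds. In a round with current body $K$, draw independent, nearly uniform points $w_1,\dots,w_k$ from $K$ and put

$$z:=\frac1k\sum_jw_j,\qquad N(x):=\frac1k\sum_j|\langle w_j,x\rangle|.$$

Define the convex function

$$L(w):=\hat{\mathbb E}\,\frac{(1-2\lambda)|\langle w,X\rangle|-Y\langle w,X\rangle}{2N(X)}=\hat{\mathbb E}\left(\left(\mathbb 1_{\{Y\langle w,X\rangle<0\}}-\lambda\right)\frac{|\langle w,X\rangle|}{N(X)}\right),$$

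and replace $K$ by $\{w\in K\mid L(w)\le\theta\}$. The candidate of the round is a hypothesis

$$x\mapsto\operatorname{sgn}(\langle z,x\rangle-tN(x)) \tag{8.1}$$

with $t\in\mathbb R$ chosen, by sorting the sample, to minimize the empirical risk.

**Selection part.** Add the two constant hypotheses to the candidates, and output a candidate of least empirical risk.

*Choice of $k$.* Let $W$ be uniform on $K$, with mean $\mu$ and covariance $\Sigma$, and let $e(x):=\mathbb E|\langle W,x\rangle|$. Clearly $e(x)\ge|\langle\mu,x\rangle|$, and Lemma 2.2(b) gives $e(x)\ge\|x\|_\Sigma/4$. By Lemma 2.2(a),

$$|\langle w,x\rangle|\le(4n+5)\,e(x)\qquad(w\in K).$$

Apply Hoeffding's inequality and a union bound over the at most $2^{(b+2)n}$ points of $\mathfrak X$. For $k$ polynomial in $n$, $b$, $1/\epsilon$ and $\ln(1/\delta)$, with the required confidence every round whose body contains $C$ satisfies

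$$|N(x)-e(x)|\le\xi e(x),\qquad|\langle z-\mu,x\rangle|\le\xi e(x)\qquad(x\in\mathfrak X). \tag{8.2}$$

Since $\xi\le1/10$ and $n\ge2$, it follows that

$$|\langle w,x\rangle|\le8n\,N(x)\qquad(w\in K,\ x\in\mathfrak X). \tag{8.3}$$

*Choice of $\lambda$ and $\theta$.* Let $r_0:=(\sqrt\eta+4\sqrt{n\tau})^2$. We claim that some candidate has empirical risk at most $r_0+9\xi$. If $r_0+9\xi\ge1/2$, a constant hypothesis does. Otherwise,

$$\inf_{\alpha>0}\left((1+\alpha)\eta+(1+1/\alpha)16n\hat\tau\right)=\left(\sqrt\eta+4\sqrt{n\hat\tau}\right)^2\le(\sqrt{r_0}+\xi)^2\le r_0+3\xi.$$

Fix an $\alpha$ that attains the infimum within $\xi$, and round both summands up to multiples of $\xi$. This gives a tried pair with

$$\lambda\ge(1+\alpha)\eta,\qquad\theta\ge(1+1/\alpha)16n\hat\tau,\qquad\lambda+\theta\le r_0+6\xi.$$

We analyze the run for this pair.

*The cube survives.* Let $u\in C\subseteq K$, and put

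$$R:=\frac{8n}\alpha,\qquad a(x):=\frac{|\langle u,x\rangle|}{N(x)},\qquad\tilde a(x):=\frac{a(x)}{1+a(x)/R}.$$

By (8.3), $\tilde a\le a\le(1+\alpha)\tilde a$. By Lemma 4.2, $\tilde a/R$ is an average of sums of two wedge indicators. Therefore

$$\hat{\mathbb E}\left(\mathbb 1_{\{Y\ne g^*(X)\}}\tilde a(X)\right)\le\eta\,\hat{\mathbb E}\tilde a(X)+2R\hat\tau.$$

The events $Y\langle u,X\rangle<0$ and $Y\ne g^*(X)$ coincide by Lemma 3.5. Hence

$$L(u)\le(1+\alpha)\left(\eta\,\hat{\mathbb E}\tilde a+2R\hat\tau\right)-\lambda\,\hat{\mathbb E}\tilde a\le(1+1/\alpha)16n\hat\tau\le\theta.$$

So every body of the run contains $C$.

*Some round yields a good candidate.* Since $(1-\beta)^{\lceil B/\beta\rceil}<2^{-B}$, some round removes at most a fraction $\beta$ of the volume. By (8.3), $L\le8n$ on the body $K$ of that round. Thus $\mathbb E\,L(W)\le\theta+8n\beta=\theta+\xi$. On the other hand,

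$$\mathbb E\,L(W)=\hat{\mathbb E}\,\frac{(1-2\lambda)e(X)-Y\langle\mu,X\rangle}{2N(X)}.$$

Put $s(x):=\langle z,x\rangle/N(x)\in[-1,1]$. By (8.2), $e(x)/N(x)$ is within $2\xi$ of 1, and $\langle\mu,x\rangle/N(x)$ is within $2\xi$ of $s(x)$. Consequently

$$\hat{\mathbb E}\,\frac{1-Ys(X)}2\le\lambda+\theta+3\xi\le r_0+9\xi.$$

For $t$ uniform on $[-1,1]$, the mean of (8.1) is $s(x)$. The left side is therefore the average empirical risk of the hypotheses (8.1). This proves the claim.

*From the sample to the distribution.* On $m$ points, the signs of the $k$ linear forms $\langle w_j,\cdot\rangle$ have at most $(m+1)^{nk}$ patterns. For a fixed pattern, (8.1) is the sign of a linear function of the $n(k+1)$ parameters $z,tw_1,\dots,tw_k$. So the hypotheses (8.1) have growth function at most $(m+1)^{n(2k+1)}$. By the Vapnik–Chervonenkis inequality [15], a sample of polynomial length estimates all their risks within $\xi$. Hence $\mathbf r(\hat h)\le r_0+10\xi=r_0+\epsilon$. □

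**Corollary 8.2.** *Suppose that some halfspace $g^*$ satisfies $\mathbb P(Y\ne g^*(X)\mid X\in Q)\le\eta$ for every wedge $Q$ of probability at least $\epsilon^2/(1000n)$. Then risk $\eta+\epsilon$ can be attained with probability $1-\delta$ in time polynomial in $n$, $b$, $1/\epsilon$ and $\ln(1/\delta)$.*

*Proof.* The noise is $(\eta,\tau)$-bounded on wedges for $\tau=\epsilon^2/(1000n)$, and $(\sqrt\eta+4\sqrt{n\tau})^2\le\eta+\epsilon/2$. Apply Theorem 8.1 with accuracy $\epsilon/2$. □

## 9. Concluding remark

For halfspaces, the relation between risk and error that justifies ERM under classification noise also suffices for efficient learning, once it holds to accuracy of order $\gamma\epsilon/n$. No pointwise bound on the noise rate is needed, and the Bayes classifier need not belong to the class.

We have not proved that the factor $n$ is optimal. Theorem 7.2 only shows what an improvement by statistical queries would entail, and it does not cover learners that inspect individual labels. We also do not know whether the factor $O(n)$ of Theorem 5.3 can be kept when the link is unknown.

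## Appendix. Proof of Lemma 3.5

Consider the polyhedron of all $(w,s)\in\mathbb R^n\times[0,1]$ such that, for every $x\in\mathfrak X$ and every breakpoint $t_j$,

$$\langle w,x\rangle\ge t_j+s\quad\text{if }\langle w^*,x\rangle\ge t_j,\qquad\qquad\langle w,x\rangle\le t_j-s\quad\text{otherwise.}$$

There are finitely many constraints, and $x_1=1$. Slightly increasing the first coordinate of $w^*$ therefore gives a feasible point with $s>0$.

Since $\mathfrak X$ spans $\mathbb R^n$, the polyhedron contains no line. So $s$ attains its positive maximum at a vertex $(w^\circ,s^\circ)$. All coefficients are integers of absolute value at most $2^b$. By Cramer's rule and Hadamard's inequality, the coordinates of the vertex are quotients of integers of absolute value at most $H$. Thus $\|w^\circ\|_\infty\le H$ and $s^\circ\ge1/H$.

Let $C:=\{u\mid\|u-w^\circ\|_\infty<1/(2^bnH)\}$. For $u\in C$ and $x\in\mathfrak X$ we have $|\langle u-w^\circ,x\rangle|<s^\circ$. Hence $\langle u,x\rangle>t_j$ if $\langle w^*,x\rangle\ge t_j$, and $\langle u,x\rangle<t_j$ otherwise. Finally, $C\subseteq K_0$ and

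$$\operatorname{vol}K_0/\operatorname{vol}C=(2^{b+1}nH^2)^n\le2^B.\qquad\square$$
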